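# A Short Proof of the Error Bound for the Multiple-choice Iterative Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Crowdsourcing systems must recover correct answers from workers whose reliability is unknown. For questions with $D$ choices, Lee, Kim, Lee and Jung [9] proposed a message passing algorithm and stated an exponential bound on its error probability. Their analysis follows two coupled moment generating functions and has to separate the dependent coordinates of a vector message.

We give a short, self-contained proof. Conditioning on all responses of one worker reduces an entire iteration to the first two moments of one bounded random variable. This gives the published bound, with its exact constants, whenever $D\ge4$ or $q(r-1)\ge1/8$, where $q$ is the quality of the crowd and $r$ is the number of tasks per worker. In the remaining case we show that the published statement is false in general, and we prove it with one constant changed from $1/8$ to $1/4$. The proof also weakens the threshold hypothesis for every $D\ge3$.

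**Keywords:** Crowdsourcing; Multiple-choice; Message Passing; Sub-Gaussian Bounds

## 1. INTRODUCTION

A crowdsourcing system usually sends each question to several workers and combines their responses. A good rule should trust careful workers more than careless ones, but it has only the responses to tell them apart. The algorithm of Lee et al. [9] alternates between two steps: it scores the choices by a weighted vote, and it reweights each worker by agreement with those scores. The main theorem of [9] bounds the resulting error by a term that decays exponentially in the number of responses per task, plus a term that vanishes as the number of tasks grows.

In this paper we prove that theorem by following a single quantity, the weighted vote that a worker casts on a task. Two observations make the proof short.

First, once the responses of a worker are fixed, the worker's vote is a linear combination of independent votes from the previous iteration. The linear functionals that occur all lie in one fixed set. We run the induction over that set, so the coordinates of a message never have to be separated.

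Second, the randomness that remains after this conditioning is one variable in $[-1,1]$, and its mean and second moment suffice. We need no generating function for the worker messages, no Hölder inequality, and no estimate of a mixture of $(r-1)$-th powers. The range of the exponential parameter also does not shrink as the iterations proceed.

One constant in the published statement needs a correction. It matters only when $D\in\{2,3\}$ and $q(r-1)<1/8$, which is outside the regime that [9] uses for its bound on the number of queries. Everywhere else we prove the statement as printed.

Section 1.1 reviews earlier work. Sections 2 and 3 recall the model and the algorithm. Section 4 contains the theorem, its proof and the counterexample, and Section 5 concludes.

### 1.1 Related Work

The response model is a special case of that of Dawid and Skene [2]. Karger, Oh and Shah [5, 7] introduced the iterative algorithm for binary questions. They also introduced the plan of the analysis: reduce to a tree, prove a sub-Gaussian estimate by induction, and apply the Chernoff bound. We keep this plan and their treatment of the Gaussian initialization. Lemma 1 is theirs too, and we include a proof.

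Their inductive step bounds the generating function of a worker message for each reliability and then averages over reliabilities. Lee et al. [9] extend that step to vectors, and it is the step we replace. Related analyses cover binary tasks of unequal difficulty [8], clustering from pairwise similarities [11], and block models with side information [1]. In [6], multiple choices are handled by a different algorithm, which reduces them to binary questions.

The closest argument to our inductive step is Lemma 1 of Peres and Roch [10], on linear estimators for Markov chains on trees. They normalize the estimator, condition on the first generation, and expand the remaining exponential near zero. Our induction has the same form. What we add is the choice of the vote as the variable, a set of test vectors preserved by the update, and the second moment estimate that gives the required constants. Passing from a second moment to an exponential moment is the usual step in the proof of Bernstein's inequality.

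## 2. SETUP

There are $m$ tasks and $n$ workers. Each task has $D\ge2$ choices, identified with the standard basis vectors $e_1,\dots,e_D$ of $\mathbb R^D$. The true answers $t_i\in\{e_1,\dots,e_D\}$ are arbitrary and fixed. We write $\mathbf 1$ for the all-ones vector.

The workers have i.i.d. reliabilities $p_j\in[0,1]$, independent of the assignment of tasks. If worker $j$ is assigned task $i$, the response $A^{ij}$ equals $t_i$ with probability $p_j$ and is otherwise uniform over the $D-1$ wrong choices. Given the assignment and the reliabilities, all responses are independent.

## 3. ALGORITHM

### 3.1 Task Allocation

Fix integers $l,r\ge2$ with $ml=nr$, and put $\hat l=l-1$ and $\hat r=r-1$. In the *pairing model*, each task has $l$ half-edges and each worker has $r$. A uniformly random matching between the two sides produces the assignment graph $G$. The set of neighbors of a node $v$ is denoted $\partial v$. A pair of parallel edges counts as a cycle, and the way the algorithm treats such edges will not matter.

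### 3.2 Multiple Iterative Algorithm

The initial messages $y^{(0)}_{j\to i}$ are independent $\mathcal N(1,1)$ variables, independent of everything else. For $k\ge1$,

$$
x^{(k)}_{i\to j}=\sum_{j'\in\partial i\setminus j}A^{ij'}y^{(k-1)}_{j'\to i},
\qquad
y^{(k)}_{j\to i}=\sum_{i'\in\partial j\setminus i}\Big(A^{i'j}-\frac{\mathbf 1}{D}\Big)\cdot x^{(k)}_{i'\to j}.
\tag{1}
$$

The estimate $\hat t^{(k)}_i$ is the choice with the largest coordinate in $\sum_{j\in\partial i}A^{ij}y^{(k-1)}_{j\to i}$, with ties broken arbitrarily.

The pseudocode of [9] has $x^{(k-1)}$ in the second update, which is undefined at $k=1$. The indexing in (1) is the one analyzed there, in its equations (16) and (17).

## 4. ANALYSIS OF THE ALGORITHM

### 4.1 Quality of Workers

For a worker of reliability $p$, define

$$
\kappa=\frac{D}{D-1},\qquad s=\kappa\Big(p-\frac1D\Big)\in[-1,1],\qquad \mu=\mathbb E[s],\qquad q=\mathbb E[s^2].
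$$

The response $A$ to a task with true answer $t$ equals $t$ with probability $s+(1-s)/D$. It equals each other choice with probability $(1-s)/D$.

Call $\theta\in\mathbb R^D$ a *test vector* if $\sum_d\theta_d=0$ and $\sum_d|\theta_d|\le2$. Every test vector satisfies $|\theta_d|\le1$ and $\sum_d\theta_d^2\le2$, and

$$
\mathbb E[\theta\cdot A\mid p]=s\,(\theta\cdot t).
\tag{2}
$$

We use two kinds of test vectors. One is the difference of two choices. The other is the centered response $\phi(A)=\kappa(A-\mathbf 1/D)$, which has one entry equal to $1$ and all others equal to $-1/(D-1)$.

### 4.2 Bound on the Average Error Probability

Set

$$
C=\kappa^2\Big(3+\frac{c}{q\hat r}\Big),\qquad
c=\begin{cases}1/8&\text{if } D\ge4\text{ or }q\hat r\ge1/8,\\[2pt] 1/4&\text{otherwise.}\end{cases}
$$

For $T>1$, define the effective variance

$$
\sigma_k^2=\frac{2q}{\mu^2T^{k-1}}+C\,\frac{1-1/T^{k-1}}{1-1/T}.
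\tag{3}
$$

Equivalently, $\sigma_1^2=2q/\mu^2$ and $\sigma_{k+1}^2=\sigma_k^2/T+C$.

**Theorem 1.** *Let $G$ be drawn from the $(l,r)$-regular pairing model. Suppose that $\mu>0$ and $1<T\le q^2\hat l\hat r$. Then, for all true answers and all $k\ge1$,*

$$
\frac1m\sum_{i=1}^m\mathbb P\big(\hat t_i^{(k)}\ne t_i\big)\le(D-1)\,e^{-lq/(2\sigma_k^2)}+\frac{3lr}{m}(\hat l\hat r)^{2k-2}.
\tag{4}
$$

Theorem 1 of [9] asserts (4) with $c=1/8$ throughout, and with $T$ equal to

$$
T_0=\frac{(D-1)^2}{D^2-D-1}\,q^2\hat l\hat r,
$$

under the hypothesis $T_0>1$. The denominator exceeds the numerator by $D-2$. Hence $T=T_0$ is admissible in our theorem, and for $D\ge3$ so is a strictly larger value. Section 4.5 shows that $c=1/8$ cannot be used throughout.

### 4.3 Proof of Theorem 1

The proof uses two lemmas, one for each term of (4). Let $G_{i,k}$ be the subgraph induced by the nodes within distance $2k-1$ of task $i$. The hypothesis gives $\hat l\hat r>1$, so $\hat l\hat r\ge2$.

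**Lemma 1.** *The probability that $G_{i,k}$ is not a tree is at most $3lr(\hat l\hat r)^{2k-2}/m$.*

Define the normalized *vote* of worker $j$ on task $i$ by

$$
V^{(k)}_{ij}=\frac q\mu\Big(\frac{\kappa}{q\hat l\hat r}\Big)^{k-1}A^{ij}\,y^{(k-1)}_{j\to i}.
$$

The normalizing factor is positive, so the algorithm selects the largest coordinate of $\sum_{j\in\partial i}V^{(k)}_{ij}$. The two updates in (1) combine into

$$
V^{(k+1)}_{ij}=\frac{A^{ij}}{q\hat l\hat r}\sum_{i'\in\partial j\setminus i}\ \sum_{j'\in\partial i'\setminus j}\phi(A^{i'j})\cdot V^{(k)}_{i'j'}.
\tag{5}
$$

The *branch* of $V^{(k)}_{ij}$ is the union of the non-backtracking walks of length at most $2k-1$ that begin with the step from $i$ to $j$. A vote depends only on the responses and initial messages on its branch. For a fixed graph, votes whose branches share no worker are therefore independent.

**Lemma 2.** *Fix a graph in which the branch of $V^{(k)}_{ij}$ is a tree. For every test vector $\theta$ and every $|\lambda|\le1/C$,*

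$$
\log\mathbb E\exp\big(\lambda\,\theta\cdot V^{(k)}_{ij}\big)\le q\Big(\lambda\,\theta\cdot t_i+\frac{\sigma_k^2\lambda^2}{2}\Big).
\tag{6}
$$

*For $k=1$, this holds for all real $\lambda$.*

To deduce the theorem, condition on a graph in which $G_{i,k}$ is a tree. The $l$ votes on task $i$ are then independent. For a wrong choice $e_d$, take $\theta=t_i-e_d$, so that $\theta\cdot t_i=1$. Take $\lambda=-1/\sigma_k^2$, which is allowed because $\sigma_k^2\ge C$ for $k\ge2$. Markov's inequality and (6) give

$$
\mathbb P\Big(\sum_{j\in\partial i}\theta\cdot V^{(k)}_{ij}\le0\Big)\le\prod_{j\in\partial i}\mathbb E\exp\big(\lambda\,\theta\cdot V^{(k)}_{ij}\big)\le e^{-lq/(2\sigma_k^2)}.
$$

An error requires this event for at least one of the $D-1$ wrong choices. A union bound and Lemma 1 give (4). ∎

**Proof of Lemma 1.** Put $B=\hat l\hat r\ge2$. We may assume that the claimed bound is below $1$, so that $m>12B^{k-1}$. Reveal $G_{i,k}$ breadth first, one edge at a time. Stop at the first *collision*, that is, the first edge leading to a node already seen.

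A run without collisions finds

$$
N=l(1+B+\dots+B^{k-1})\le2lB^{k-1}
$$

workers and $M=(N-l)/\hat l$ tasks other than $i$. It takes at most $2N\le ml/3$ steps. Each step therefore chooses uniformly among at least $2ml/3$ free half-edges.

In the step that seeks the $a$-th worker, at most $\hat r(a-1)$ of these cause a collision. In the step that seeks the $a$-th new task, at most $\hat l(a-1)$ do, since $i$ has no free half-edge by then. The probability of a collision is thus at most

$$
\frac{\hat rN^2/2+\hat lM^2/2}{2ml/3}\le\frac{3rN^2}{4ml}\le\frac{3lr}{m}B^{2k-2}.\qquad∎
$$

### 4.4 Proof of Sub-Gaussianity

We prove Lemma 2 by induction on $k$. Write $A=A^{ij}$ and $t=t_i$.

For $k=1$ we use Hoeffding's lemma [4]: if $X\in[-1,1]$, then $\mathbb Ee^{uX}\le e^{u\mathbb EX+u^2/2}$ for all real $u$. Take $X=\theta\cdot A$ and $u=\lambda q/\mu$. Integrating out the Gaussian message and using (2), we get

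$$
\mathbb E\exp\big(\lambda\,\theta\cdot V^{(1)}_{ij}\big)=\mathbb E\,e^{uX+u^2X^2/2}\le e^{u\mu\,\theta\cdot t+u^2}.
$$

This is (6), since $\sigma_1^2=2q/\mu^2$.

For the step from $k$ to $k+1$, condition on the $r$ responses of worker $j$. The $\hat l\hat r$ votes on the right of (5) are independent of these responses and of each other. Apply (6) to each of them, with test vector $\phi(A^{i'j})$ and parameter

$$
\lambda'=\frac{\lambda\,(\theta\cdot A)}{q\hat l\hat r}.
$$

This parameter is admissible because $|\theta\cdot A|\le1$ and $q\hat l\hat r\ge q^2\hat l\hat r>1$. Multiplying the bounds and using $\hat l\hat r\lambda'^2\le\lambda^2/T$ gives

$$
\mathbb E\Big[\exp\big(\lambda\,\theta\cdot V^{(k+1)}_{ij}\big)\ \Big|\ \text{responses of }j\Big]\le\exp\Big(\lambda W+\frac{q\sigma_k^2\lambda^2}{2T}\Big),
\tag{7}
$$

where

$$
W=(\theta\cdot A)\,b,\qquad b=\frac1{\hat r}\sum_{i'\in\partial j\setminus i}\phi(A^{i'j})\cdot t_{i'}.
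$$

The variable $W$ lies in $[-1,1]$, involves only worker $j$, and does not depend on $k$.

**Lemma 3.** $\mathbb EW=q\,\theta\cdot t$ *and* $\mathbb EW^2\le(C-1)q$.

Comparing the exponential series with a geometric series shows that

$$
e^w\le1+w+\frac{w^2}{2(1-|w|)}\qquad(|w|<1).
\tag{8}
$$

Since $|\lambda W|\le1/C$, Lemma 3 yields

$$
\mathbb Ee^{\lambda W}\le1+q\lambda\,\theta\cdot t+\frac{qC\lambda^2}{2}\le\exp\Big(q\lambda\,\theta\cdot t+\frac{qC\lambda^2}{2}\Big).
$$

Taking expectations in (7) proves (6) with variance parameter $\sigma_k^2/T+C=\sigma_{k+1}^2$. ∎

**Proof of Lemma 3.** Let $p=p_j$, and let $\hat p$ be the fraction of the other $\hat r$ tasks that worker $j$ answers correctly. Then $b=\kappa(\hat p-1/D)$. Given $p$, the variable $b$ is independent of $A$, with mean $s$ and variance $\kappa^2p(1-p)/\hat r$. Hence (2) gives $\mathbb EW=q\,\theta\cdot t$, and

$$
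\mathbb EW^2\le q+\frac{\kappa^2}{\hat r}\,\mathbb Eg,\qquad\text{where } g=p(1-p)\,\mathbb E[(\theta\cdot A)^2\mid p].
\tag{9}
$$

It suffices to show that $\mathbb Eg\le c+q\hat r$, because then

$$
\mathbb EW^2\le(1+\kappa^2)q+\kappa^2c/\hat r\le(C-1)q.
$$

The bound $g\le1/4$ settles the case $c=1/4$ and the case $q\hat r\ge1/8$.

In the remaining case $D\ge4$, we have $p\le(1+3s)/4$, and so

$$
p(1-p)\le\frac1{16}+\frac p2\le\frac{3(1+2|s|)}{16},\qquad
\mathbb E[(\theta\cdot A)^2\mid p]=s(\theta\cdot t)^2+\frac{1-s}{D}\sum_d\theta_d^2\le\frac{1+|s|}2.
$$

Thus $g\le(3+9|s|+6s^2)/32\le1/8+s^2$. The last inequality holds because $26z^2-9z+1$ has no real root. Therefore $\mathbb Eg\le1/8+q\le c+q\hat r$. ∎

This completes the proof of Theorem 1.

**Remark.** The argument works for any $C>1$ for which Lemma 3 holds. By (9) and $\kappa\le2$, one such value for every $D$ is $C=2+1/(q\hat r)$. The same proof therefore gives the binary theorem of [7], whose constant is $3+1/(q\hat r)$.

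### 4.5 Necessity of the Correction

This section is not used in the proof of Theorem 1.

**Proposition 1.** *Fix $D\ge2$, $k\ge2$ and $0<c'<2(D-1)/D^3$. There is an instance with $\mu>0$ and $T_0>1$ in which (4) fails if $\sigma_k^2$ is computed with $T=T_0$ and with $c'$ in place of $c$.*

The quantity $2(D-1)/D^3$ equals $1/4$ for $D=2$ and $4/27$ for $D=3$. Both exceed $1/8$, so the published statement fails for these two values of $D$. For $D=2$, our constant $1/4$ is the best possible.

The discrepancy appears to come from a lost factor of two. The coefficient $\frac32q\hat r+\frac18$ in Lemma 3 of [9] must be doubled to give a variance parameter, and the printed formula doubles only its first term.

**Proof.** Fix $\tau>2$. Let $r=2$, and let every true answer be $e_1$. For large $l$, give all workers the same reliability, chosen so that $s>0$ and $q^2\hat l=\tau$. Then $\mu^2=q$, and $T_0\ge\tau/2>1$ does not depend on $l$. As $l\to\infty$, we have $q\to0$ and $p\to1/D$.

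Condition on a graph in which $G_{i,k}$ is a tree. Put $\theta=e_1-e_2$ and $X_j=\theta\cdot V^{(k)}_{ij}$ for $j\in\partial i$. These variables are i.i.d., and the algorithm errs whenever their sum is negative.

Both sides of (6) vanish at $\lambda=0$, so their derivatives agree there. This gives $\mathbb EX_j=q$. Applied to the votes in (5), it also gives $\mathbb E[X_j\mid\text{responses of }j]=W$. Consequently

$$
\operatorname{Var}X_j\ge\operatorname{Var}W\longrightarrow\frac2D\cdot\frac1{D-1}\qquad(l\to\infty).
$$

By (8), the proof of Lemma 2 also works on the range $|\lambda|\le1/2$ if $C$ is replaced by $2C$. Here $\sigma_1^2=2$ and $qC\le13$. Hence $\mathbb Ee^{\pm X_j/2}$, and with it $\mathbb E|X_j|^3$, is bounded uniformly in $l$.

The Berry–Esseen theorem [3, Section XVI.5] says that the distribution function of the standardized sum differs from the standard normal distribution function $\Phi$ by at most $3\,\mathbb E|X_j-q|^3/\big((\operatorname{Var}X_j)^{3/2}\sqrt l\big)$. This tends to zero, so

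$$
\liminf_{l\to\infty}\mathbb P\Big(\sum_jX_j<0\Big)\ge\Phi\Big(-\sqrt{\tau D(D-1)/2}\Big)=\exp\Big(-(1+o(1))\frac{\tau D(D-1)}4\Big),
$$

where $o(1)$ refers to $\tau\to\infty$.

On the other hand, with $c'$ in place of $c$, the product $q\sigma_k^2$ tends to $\kappa^2c'\sum_{h=0}^{k-2}T_0^{-h}$ as $l\to\infty$. The first term of (4) therefore tends to a limit of the form

$$
\exp\Big(-(1+o(1))\frac{\tau}{2\kappa^2c'}\Big).
$$

The assumption on $c'$ says exactly that $1/(2\kappa^2c')>D(D-1)/4$. Choose $\tau$ large and then $l$ large. The error probability on the tree then strictly exceeds the first term of (4). Finally let $m\to\infty$ through even values. The second term of (4) vanishes, and $G_{i,k}$ is a tree with probability tending to one by Lemma 1. Hence (4) fails. ∎

## 5. CONCLUSION

The error bound for the multiple-choice iterative algorithm follows from one induction on weighted votes and a second moment calculation for a single worker. The induction is the same for every number of choices, and it needs only $\mu>0$ and $q^2\hat l\hat r>1$. The published constants hold whenever $D\ge4$ or $q\hat r\ge1/8$. Otherwise the bound holds with $1/4$ in place of $1/8$. This value is optimal for $D=2$. For $D=3$ the best constant lies between $4/27$ and $1/4$, and we have not determined it.
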